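# Short Proofs of the Mixing and Delay Bounds for CSMA Based on Parallel Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Glauber dynamics is a Markov chain on the independent sets of a graph which underlies a class of distributed CSMA (Carrier Sense Multiple Access) scheduling algorithms. Jiang, Leconte, Ni, Srikant and Walrand bounded its mixing time under a weighted condition on the fugacities and update probabilities. We prove their theorem, with the same hypothesis and constants, from one inequality and its expectation. We also give short proofs of their queue length bounds for bounded-degree interference graphs. These assume Bernoulli arrivals in a fraction of the capacity region and update probabilities bounded away from zero. For their adaptive algorithm, which also needs a known positive lower bound on the arrival rates, the proof requires no convergence to stationarity. It shows that suitable constant parameters reduce the bound on the total mean queue length of $n$ links from $O(n^3\log n)$ to $O(n)$.

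## I. Introduction

Nearby links of a wireless network cannot transmit at the same time, so a scheduler must pick a conflict-free set of links in every slot. Picking the set with the largest total backlog achieves the whole capacity region [2], but is computationally hard. CSMA algorithms [3]–[5] achieve the same region through local random decisions. Their schedule evolves as a Glauber dynamics, which may converge slowly and cause long delays.

Jiang, Leconte, Ni, Srikant and Walrand [1] identified a regime in which this does not happen. Their main theorem [1, Theorem 2] (see also [6]) bounds the mixing time of Glauber dynamics with parallel updates and link-dependent fugacities. They applied it to interference graphs of bounded maximum degree $\Delta$, with arrival rates in a fraction $\rho<1/\Delta$ of the capacity region. The mean queue length is then $O(\log n)$ per link for suitable fixed fugacities, and $O(n^3\log n)$ in total for an adaptive algorithm. They asked whether this gap is a real cost of adaptation.

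The contributions of this paper are as follows.

- We prove the main theorem of [1] at full strength by following the set of links whose state still depends on the initial schedule. The proof needs no path coupling, no metric on schedules and no influence matrix.
- We reprove the queue length results [1, Theorems 6–8] by a one-slot drift calculation. As in [1], arrivals are Bernoulli, degrees are bounded, and update probabilities are bounded below. The convex program, the envelope theorem and the squared Lyapunov function used there all drop out.
- We show that the adaptive rule of [1], run with suitable constant parameters, has total mean queue length $O(n)$. This holds for any fixed fraction $\rho<1/\chi$ of the capacity region, where $\chi\le\Delta$ is the interference degree. The rule still uses a positive lower bound on the arrival rates.

The mixing proof in [1], [6] rests on the path coupling theorem [7]. The closest alternative is the direct coupling argument under Dobrushin-type conditions [8], [9], which Feng, Sun and Yin [10] applied to parallel updates. It combines an influence matrix, an interpolation lemma and maximal couplings to obtain a recursion for the disagreement probabilities. Our proof shares the first-moment principle of all these arguments, so the saving is in apparatus rather than in principle. Running all initial states on common randomness comes from Propp and Wilson [11], and tracking the undetermined vertices is the idea of bounding chains [12].

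For fixed parameters and low load, delay bounds independent of the network size are due to Subramanian and Alanyali [13]. Theorem 3 below should be read as a version of their result. Our quadratic Lyapunov function is adapted from the analysis of maximal scheduling [14], [15], and adding correction terms to such a function is a standard device [16]. We do not know of an earlier use of these tools for the adaptive algorithm of [1].

Section II describes the dynamics. Section III states the main theorem and Section IV proves it. Section V treats the queue lengths, and Section VI concludes. We do not revisit the separate analysis of complete graphs in [1].

## II. CSMA Scheduling and Parallel Glauber Dynamics

Let $G=(V,E)$ be the *interference graph*. Its $n$ vertices are the links, $\mathcal N_v$ is the set of neighbors of $v$, and $\Delta$ is the maximum degree. A *feasible schedule* is the indicator vector $\sigma\in\{0,1\}^V$ of an independent set, and $\Omega$ is the set of feasible schedules. Put $I_v(\sigma)=1$ if no neighbor of $v$ is active in $\sigma$, and $I_v(\sigma)=0$ otherwise.

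Link $v$ has a *fugacity* $\lambda_v>0$ and an *activation probability* $p_v=\lambda_v/(1+\lambda_v)$. Every slot uses fresh randomness.

---

**Parallel Glauber Dynamics (in Time Slot $t+1$)**

1. Draw an independent set $\mathbf m$, the *decision schedule*, from a fixed distribution.
2. Each $v\in\mathbf m$ tosses its own coin, which shows heads with probability $p_v$. Let $\mathbf h\subseteq\mathbf m$ be the set of links that get heads.
3. Set
$$
\sigma_v(t+1)=\begin{cases}\sigma_v(t), & v\notin\mathbf m,\\ 0, & v\in\mathbf m\setminus\mathbf h,\\ I_v(\sigma(t)), & v\in\mathbf h.\end{cases}\tag{1}
$$

---

This is the chain of [1], [4]. The only change in its description is that a blocked link also tosses a coin, which has no effect. The algorithm that uses $\sigma(t)$ as the transmission schedule in slot $t$ is called PGD-CSMA.

Let $q_v=\Pr(v\in\mathbf m)$, so that $\Pr(v\in\mathbf h)=q_vp_v$. We assume $q:=\min_vq_v>0$.

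**Theorem 1** ([4]). *For fixed fugacities, $\sigma(t)$ is an irreducible, aperiodic Markov chain on $\Omega$ with stationary distribution $\pi(\sigma)\propto\prod_v\lambda_v^{\sigma_v}$.*

## III. Mixing Time of Parallel Glauber Dynamics

### A. Definitions

The fugacities are fixed in this section and the next. Let $\mu_{x,t}$ be the law of $\sigma(t)$ when $\sigma(0)=x$. The *variation distance* and the *mixing time* are
$$
\|\mu-\pi\|_{var}=\max_{S\subseteq\Omega}|\mu(S)-\pi(S)|,\qquad
T_{mix}=\max_{x\in\Omega}\,\inf\{t:\|\mu_{x,t}-\pi\|_{var}\le 1/e\}.
$$

### B. Conditions for Fast Mixing

**Theorem 2** (main theorem of [1]). *Let $f$ be a positive function on $V$, with $m=\min_v f(v)$, $M=\max_v f(v)$ and $\xi=M/m$. Suppose that*
$$
\theta:=\min_{v\in V}\Big\{q_vf(v)-\sum_{w\in\mathcal N_v}q_wp_wf(w)\Big\}>0 .
$$
*Then, for all $x\in\Omega$ and $t\ge0$,*
$$
\|\mu_{x,t}-\pi\|_{var}\le\min\Big\{1,\Big(1-\frac\theta M\Big)^t n\xi\Big\},\tag{2}
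$$
*and consequently*
$$
T_{mix}\le\bar T_{mix}:=\Big\lceil\frac M\theta\log(n\xi e)\Big\rceil.\tag{3}
$$

Each sufficient condition for fast mixing that [1] draws from this theorem is a choice of $f$. We record one.

**Corollary 1.** *If $p_v\le\bar p<1/\Delta$ for all $v$, then Theorem 2 applies with*
$$
\bar T_{mix}\le\Big\lceil\frac{\log(ne/q)}{q(1-\bar p\Delta)}\Big\rceil .
$$

**Proof.** For $f(v)=1/q_v$ we have $\theta\ge1-\bar p\Delta$ and $\xi\le M=1/q$. ∎

## IV. Proof of Fast Mixing

**Proof** (Theorem 2). Run (1) from every initial schedule, using the same sets $\mathbf m,\mathbf h$ in all runs. Let $D_t$ be the set of links on which the runs do not all agree at time $t$.

By (1), a link in $D_{t+1}$ either lies in $D_t\setminus\mathbf m$, or lies in $\mathbf h$ and has a neighbor in $D_t$. Writing $f(D)=\sum_{v\in D}f(v)$, we get
$$
f(D_{t+1})\le\sum_{v\in D_t}\Big[f(v)\mathbf 1\{v\notin\mathbf m\}+\sum_{w\in\mathcal N_v}f(w)\mathbf 1\{w\in\mathbf h\}\Big].
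$$
The bracket is independent of $D_t$, and its mean is
$$
(1-q_v)f(v)+\sum_{w\in\mathcal N_v}q_wp_wf(w)\le f(v)-\theta\le\Big(1-\frac\theta M\Big)f(v).
$$
Hence $E f(D_{t+1})\le(1-\theta/M)\,Ef(D_t)$. Since $f(D_0)\le nM$,
$$
\Pr(D_t\ne\emptyset)\le\frac{Ef(D_t)}{m}\le\Big(1-\frac\theta M\Big)^tn\xi .
$$
When $D_t=\emptyset$, the run from $x$ agrees at time $t$ with the run from an independent sample of $\pi$, and the latter has law $\pi$. This gives (2). The inequality $1-\theta/M\le e^{-\theta/M}$ then gives (3). ∎

**Remark 1.** The proof uses nothing about $\pi$ except stationarity. It also shows more than (2): the same bound applies to the probability that any two runs differ at time $t$.

## V. Low-Delay CSMA Scheduling

From now on $G$ has at least one edge. In slot $t$, link $k$ receives $a_k(t)\in\{0,1\}$ packets, with mean $\nu_k$. The arrivals are i.i.d. over time and independent of the scheduler's randomness. Starting from any fixed state,
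$$
Q_k(t+1)=[Q_k(t)+a_k(t+1)-\sigma_k(t+1)]_+ .
$$
The capacity region $\Lambda^o$ consists of the vectors $\boldsymbol\nu\ge0$ that are strictly dominated by a convex combination of feasible schedules. The *interference degree* $\chi\le\Delta$ is the largest size of an independent set contained in some $\mathcal N_k$.

Stability means positive recurrence, and we measure backlog by
$$
\bar Q_k=\limsup_{N\to\infty}\frac1N\sum_{t<N}E\,Q_k(t).
$$
In a stable system $\bar Q_k$ bounds the steady-state mean: apply the ergodic theorem to $\min\{Q_k,c\}$ and let $c\to\infty$.

The notation $O(\cdot)$ treats $\Delta$, $q$ and the parameters $\rho,\bar p,\nu_{min}$ below as constants. A constant lower bound on $q$ is also needed for $\bar T_{mix}=O(\log n)$ in [1], because $M/\theta\ge1/q$.

### A. Preliminaries

We drop the argument $t$, mark values at time $t+1$ with a prime, and write $E_t$ for expectation given the history up to time $t$. The probability $p_k$ used in slot $t+1$ may depend on this history. From (1) and the definition of $I_k$,
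$$
E_t[\sigma_k'-\sigma_k]=q_k(p_kI_k-\sigma_k),\tag{4}
$$
$$
I_k+\sum_{j\in\mathcal N_k}\sigma_j\ge1.\tag{5}
$$

Given $0<\rho<\bar p<1$ with $\bar p\le1/\chi$, put $\gamma=1-\rho/\bar p$. Define a symmetric matrix $A$ by
$$
(A\mathbf x)_k=\frac{x_k}{\bar p}+\sum_{j\in\mathcal N_k}x_j .
$$
Every $\sigma\in\Omega$ satisfies $(A\sigma)_k\le1/\bar p$, since an active link has no active neighbor and an inactive one has at most $\chi$. Taking convex combinations,
$$
(A\boldsymbol\nu)_k\le1-\gamma\qquad\text{for all }\boldsymbol\nu\in\rho\Lambda^o.\tag{6}
$$
Steady-state versions of (5) and (6) appear in the proof of [1, Lemma 2]. For the adaptive algorithm we will use (5) in each slot.

**Lemma 1.** *Let $\mathbf Q$ consist of $N$ of the queues. Let $\mathbf W=H\mathbf Q+\mathbf Z$, where $H$ is a symmetric matrix with nonnegative entries and row sums at most $R$, and each $Z_k\in[0,C]$ is determined by the history. Suppose that, for some $\epsilon>0$ and $b\ge0$,*
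$$
Q_k\,E_t[W_k'-W_k]\le b-\epsilon Q_k\qquad\text{for all }k,t.
$$
*Then $\sum_k\bar Q_k\le N(b+R/2+C)/\epsilon$.*

**Proof.** Let $L=\frac12\mathbf Q^{\mathsf T}H\mathbf Q+\mathbf Q^{\mathsf T}\mathbf Z\ge0$ and $\mathbf d=\mathbf Q'-\mathbf Q$. Then
$$
L'-L=\mathbf Q^{\mathsf T}(\mathbf W'-\mathbf W)+\tfrac12\mathbf d^{\mathsf T}H\mathbf d+\mathbf d^{\mathsf T}\mathbf Z'.
$$
Since $|d_k|\le1$,
$$
E_t[L'-L]\le N(b+R/2+C)-\epsilon\sum_kQ_k.\tag{7}
$$
Take expectations and average over $t$. ∎

**Remark 2.** For the two algorithms below, (7) also proves stability. The Markov state is $(\mathbf Q,\sigma)$, supplemented in the adaptive case by the time since the last fugacity update and the queues at that update. The function $L$ depends only on this state, and only finitely many states have total backlog below a given level. So the Foster–Lyapunov criterion applies, after summing (7) over the links if the lemma is used for one queue at a time. The empty state is reachable from every state: with positive probability no packets arrive, all links turn off, and the queues are then emptied one by one.

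### B. Delay Performance with Fixed Parameters

The next theorem contains the $O(\log n)$ bound of [1, Theorem 6].

**Theorem 3.** *If $\boldsymbol\nu\in\rho\Lambda^o$ with $0<\rho<1/\Delta$, then there are fixed fugacities under which the queues are stable and $\bar Q_k=O(1)$ for every link $k$.*

**Proof.** Take $\bar p=(\rho+1/\Delta)/2$, $\epsilon=\gamma/(1/\bar p+\Delta)$ and $y_k=\nu_k+\epsilon$. By (6), $(A\mathbf y)_k\le1$, and in particular $y_k\le\bar p$.

We first choose the fugacities. Let $J_k(\mathbf p)=E_\pi I_k\in(0,1]$, which is continuous in $\mathbf p$ by Theorem 1. By (4), the service rate $s_k=E_\pi\sigma_k$ equals $p_kJ_k$. Brouwer's theorem gives a fixed point of the map
$$
\mathbf p\mapsto\big(\min\{\bar p,\;y_k/J_k(\mathbf p)\}\big)_{k\in V}
$$
on $\prod_k[y_k,\bar p]$. At this point $s_j\le y_j$ for all $j$, so (5) gives
$$
J_k\ge1-\sum_{j\in\mathcal N_k}y_j\ge y_k/\bar p .
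$$
Thus $p_k=y_k/J_k\le\bar p$ and $s_k=\nu_k+\epsilon$.

Next, the description of $D_{t+1}$ in Section IV gives the recursion of [10],
$$
\Pr(k\in D_{t+1})\le(1-q_k)\Pr(k\in D_t)+q_k\bar p\sum_{j\in\mathcal N_k}\Pr(j\in D_t).
$$
Put $c=q(1-\bar p\Delta)>0$. By induction, and by comparison with a stationary run,
$$
\big|s_k-E[\sigma_k(t)\mid\sigma(0)=x]\big|\le\Pr(k\in D_t)\le(1-c)^t .
$$
Therefore
$$
g(x)=\sum_{t\ge1}\big(s_k-E[\sigma_k(t)\mid\sigma(0)=x]\big)
$$
satisfies $|g|\le1/c$. The Markov property gives $E_t[g(\sigma')-g(\sigma)]=E_t\sigma_k'-s_k$.

It follows that $W_k=Q_k+g(\sigma)+1/c$ has drift $\nu_k-s_k=-\epsilon$ whenever $Q_k\ge1$. Lemma 1, with $N=R=1$, $b=0$ and $C=2/c$, gives $\bar Q_k\le(1/2+2/c)/\epsilon$. Stability follows from Remark 2. ∎

### C. Delay Performance with Dynamic Parameters

Only two properties of an adaptive rule are needed. A link with a short queue must not ask for much more service than it needs, and a link with a long queue must be aggressive.

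**Theorem 4.** *Let $0<\rho<\bar p<1$, $\bar p\le1/\chi$ and $\boldsymbol\nu\in\rho\Lambda^o$. Put $\kappa=\gamma/(2\Delta)$. Suppose that for some $K\ge1$ the following hold at all times:*

- *(A1) $p_k\le\nu_k+q_k\kappa^2Q_k$ for every link $k$ that has a neighbor;*
- *(A2) $p_k\ge\bar p$ whenever $Q_k\ge K$.*

*Then $\sum_k\bar Q_k=O(nK)$.*

Write $Q_k'=Q_k+a_k'-\sigma_k'+u_k$. Here $u_k$ is the indicator of a wasted slot, that is, of the event $\{Q_k=a_k'=0,\ \sigma_k'=1\}$. Define the corrected queue length
$$
X_k=Q_k+(1/q_k-1)(1-\sigma_k)\ge Q_k .
$$
Then $X_k'=X_k+\zeta_k+u_k$, where $\zeta_k=a_k'-\sigma_k-(\sigma_k'-\sigma_k)/q_k$. We have
$$
E_t\zeta_k=\nu_k-p_kI_k,\qquad E_t\zeta_k^2\le2/q_k.\tag{8}
$$
The identity follows from (4). For the inequality, note that $|\zeta_k|\le1/q_k$ always, and $|\zeta_k|\le1$ when $k\notin\mathbf m$.

We first show that little service is wasted.

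**Lemma 2.** *Let link $k$ satisfy the inequality in (A1). Put $\ell=2/(q_k\kappa)$ and $\phi_k(x)=[\ell-x]_+^2/(2\ell)$. Then*
$$
E_t[u_k+\phi_k(X_k')-\phi_k(X_k)]\le\kappa .
$$

**Proof.** If $u_k=1$, then $X_k'=0$ and $X_k+\zeta_k=-1$, while $\phi_k(-1)\ge\phi_k(0)+1$. If $u_k=0$, then $X_k'=X_k+\zeta_k$. In both cases,
$$
u_k+\phi_k(X_k')\le\phi_k(X_k+\zeta_k)\le\phi_k(X_k)-[1-X_k/\ell]_+\,\zeta_k+\frac{\zeta_k^2}{2\ell},
$$
where the last step holds because the derivative of $\phi_k$ is $(1/\ell)$-Lipschitz. By (8) and (A1), the last two terms together have conditional mean at most
$$
[1-X_k/\ell]_+\,q_k\kappa^2X_k+\frac1{q_k\ell}\le\frac{q_k\kappa^2\ell}4+\frac1{q_k\ell}=\kappa .\qquad∎
$$

**Proof** (Theorem 4). Let
$$
W_k=\frac{X_k}{\bar p}+\sum_{j\in\mathcal N_k}\big(Q_j+\sigma_j+\phi_j(X_j)\big).
$$
Then $\mathbf W=A\mathbf Q+\mathbf Z$, where
$$
0\le Z_k\le\frac1{q\bar p}+\Delta\Big(1+\frac1{q\kappa}\Big)=O(1).
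$$
The increment of $Q_j+\sigma_j$ is $a_j'-\sigma_j+u_j$. So (8), Lemma 2 and (6) give
$$
\begin{aligned}
E_t[W_k'-W_k]&\le\frac{\nu_k-p_kI_k+E_tu_k}{\bar p}+\sum_{j\in\mathcal N_k}(\nu_j-\sigma_j+\kappa)\\
&\le-\frac\gamma2+\Big(1-\frac{p_k}{\bar p}I_k-\sum_{j\in\mathcal N_k}\sigma_j+\frac{E_tu_k}{\bar p}\Big).
\end{aligned}
$$
The last expression in parentheses never exceeds $1+1/\bar p$. When $Q_k\ge K$ it is at most $0$, by (A2), (5) and $u_k=0$. Lemma 1 therefore applies with $\epsilon=\gamma/2$, $b=K(1+1/\bar p)$ and $R=1/\bar p+\Delta$. ∎

We now turn to the adaptive rule of [1]. Suppose that $\nu_k\ge\nu_{min}>0$ for all $k$. Put $r_{min}=\log\nu_{min}$ and $B=\log\frac{\bar p}{1-\bar p}$. Since $\nu_{min}\le\rho<\bar p$, we have $r_{min}<B$.

**Algorithm 1** ([1]). Fix a frame length $T\ge1$ and a step size $\alpha>0$. At times $0,T,2T,\dots$, link $k$ computes
$$
r_k=\frac\alpha TQ_k+r_{min}-\alpha
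$$
and uses the fugacity $\exp(\min\{r_k,B\})$ for the next $T$ slots.

The parameters chosen in [1] are
$$
\alpha=\frac\delta n,\qquad T=\Big\lceil\bar T_{mix}\,\frac{4n(B-r_{min}+\alpha)}\delta\Big\rceil,\qquad\delta=\int_{B_\epsilon}^B\Big(\frac{e^r}{1+e^r}-\rho\Big)dr,\tag{9}
$$
where $B_\epsilon=\log\frac\rho{1-\rho}$. This choice presupposes that Theorem 2 applies when all fugacities equal $e^B$, and gives $\bar T_{mix}=O(\log n)$. By Corollary 1, $\bar p<1/\Delta$ is sufficient.

**Corollary 2.** *Let $0<\rho<\bar p<1$, $\bar p\le1/\chi$, $\boldsymbol\nu\in\rho\Lambda^o$, and $\nu_k\ge\nu_{min}>0$ for all $k$.*

*(a) With the parameters (9), where $\bar T_{mix}=O(\log n)$ is as just described, Algorithm 1 is stable and $\sum_k\bar Q_k=O(n^3\log n)$.*

*(b) With $T=1$ and $\alpha=q\gamma^2/\Delta^2$, Algorithm 1 is stable and $\sum_k\bar Q_k=O(n)$.*

Part (a) gives [1, Theorems 7 and 8].

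**Proof.** A queue changes by at most $T$ during a frame. In terms of the current queue length $Q_k$, the value $r_k$ in force therefore satisfies
$$
r_{min}+\frac\alpha TQ_k-2\alpha\le r_k\le r_{min}+\frac\alpha TQ_k .
$$
The lower bound gives (A2) with $K=(T/\alpha)(B-r_{min}+2\alpha)\ge1$. The function $e^r/(1+e^r)$ is increasing and $\frac14$-Lipschitz, so the upper bound gives
$$
p_k\le\nu_{min}+\frac\alpha{4T}Q_k.\tag{10}
$$
Thus (A1) holds provided that
$$
\frac T\alpha\ge\frac{\Delta^2}{q_k\gamma^2}\qquad\text{for every link $k$ that has a neighbor.}\tag{11}
$$
In case (b), (11) is immediate and $K=O(1)$. In case (a), the Appendix verifies (11) for every $n$, and $K=O(n^2\log n)$. Apply Theorem 4 and Remark 2. ∎

**Remark 3.** The order in (a) cannot be improved in general. In steady state, (4) and (10) give
$$
\nu_k\le E\sigma_k\le Ep_k\le\nu_{min}+\frac\alpha{4T}\bar Q_k .
$$
Hence $\bar Q_k\ge4(\nu_k-\nu_{min})T/\alpha$, and under (9) the ratio $T/\alpha$ has order $n^2\log n$. The total is therefore of order $n^3\log n$ whenever $\nu_k-\nu_{min}$ is bounded away from zero on a constant fraction of the links. Lower bounds of this kind are developed in [17].

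## VI. Conclusion

The mixing theorem of [1] follows from a single expectation, taken over the links that still depend on the initial schedule. For bounded-degree graphs, under the traffic and update assumptions of Section V, the delay bounds follow from a one-slot drift calculation. In that setting the $n^3\log n$ backlog of the adaptive algorithm is caused by its parameter choice, and adaptation need not raise the total backlog above order $n$. The argument uses $\rho<1/\chi$ through (6) and gives no information at higher loads.

## Appendix: Proof of (11) for the Parameters (9)

The integrand defining $\delta$ is at most $1$, and $r_{min}\le\log\rho\le B_\epsilon$. Hence $\delta\le B-r_{min}$. The substitution $p=e^r/(1+e^r)$ also gives
$$
\delta=\int_\rho^{\bar p}\frac{p-\rho}{p(1-p)}\,dp\le\frac{(\bar p-\rho)\gamma}{1-\bar p}\le\frac{\gamma^2}{1-\bar p}.
$$

Let $f$ be the weight function that defines $\bar T_{mix}$, with all activation probabilities equal to $\bar p$. Among the links that have a neighbor, let $v$ minimize $q_vf(v)$. For every link $k$ that has a neighbor,
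$$
\theta\le(1-\bar p)\,q_vf(v)\le(1-\bar p)\,q_kM .
$$
Thus $\bar T_{mix}\ge M/\theta\ge1/(q_k(1-\bar p))$. Combining these three bounds with $n>\Delta$,
$$
\frac T\alpha\ge4n^2\,\bar T_{mix}\cdot\frac{B-r_{min}}\delta\cdot\frac1\delta\ge\frac{4n^2}{q_k\gamma^2}\ge\frac{\Delta^2}{q_k\gamma^2}.\qquad∎
$$
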